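# Energy Conservation in Fractional Wavelet Scattering: A Short Proof for the Rechirped Network and a Counterexample for the Plain Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The energy conservation theorem of Shi *et al.* asserts that a fractional wavelet scattering network with an admissible wavelet outputs all the energy of its input. We give a short proof at the conventional angle π/2. The proof extends to all angles in $(0,\pi/2]^d$ if a chirp is restored after each modulus. It consists of one telescoping inequality, and needs only a Parseval filter bank whose low-pass response dominates the spectrum of some nonzero, non-negative integrable function. We also show that the restriction cannot be removed. As printed, the admissibility condition holds for no wavelet, owing to a normalization error. Once this is corrected, the theorem for the unmodified network is false at every other angle, in dimensions one and two.**

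***Index Terms*—Admissibility, energy conservation, fractional wavelet transform, wavelet scattering.**

## I. Introduction

DEEP scattering networks (DSNs), introduced by Mallat [1], alternate fixed wavelet filters with the complex modulus and produce a low-pass output at each layer. Liu *et al.* [2] replaced their convolutions with fractional convolutions, and Shi *et al.* [3] proposed a theory for the resulting fractional wavelet scattering network (FrScatNet). We take its main result to be the energy conservation theorem [3, Theorem 2], which is used there to justify truncating the network. The theorem asserts that, for an admissible wavelet, the energy reaching layer $m$ tends to zero, so that the outputs carry the whole input energy.

For DSNs, this was proved in [1] by tracking the mean log-frequency of the propagated energy, and the proof in [3] follows the same route. Waldspurger [4], Czaja and Li [5], Wiatowski *et al.* [6], and Führ and Getter [7] obtained decay estimates under other assumptions on the filters. Recently, Getter [8] proved conservation for every Parseval bank of integrable filters whose low-pass response is nonzero at the origin. His proof is the simplest that we know. It compares the autocorrelations of the propagated signals with their sensitivity to translations. Networks built on fractional and affine Fourier transforms are also studied in [9], [10].

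The aim of this paper is a simpler proof, together with the range of angles for which the theorem is true. Our idea is to smooth every layer with one fixed non-negative kernel and to apply the Parseval identity to the smoothed layers. The resulting inequalities telescope. This proves the theorem of [3] at the conventional angle, in every dimension and under a weaker hypothesis. It also proves it at all angles for the network in which a chirp is restored after each modulus.

We do not prove the theorem for the unmodified network at the other angles, because it is false there: for $d=1,2$, we construct an admissible wavelet for which almost all of the energy of a suitable input is never output. Here admissibility has its intended normalization, since the printed condition is empty. The counterexample is independent of the short proof. The deformation and translation bounds of [3] are not considered.

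Section II recalls the networks and the admissibility condition. Section III contains the short proof, Section IV presents the counterexample, and Section V concludes.

## II. Preliminaries

### A. Notation and Definitions

We write $j=\sqrt{-1}$, $\hat f(\xi)=\int f(t)e^{-j\xi^{\mathrm T}t}dt$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. Operations on a countable family of functions act on each member, and the squared norm of a family is the sum of the squared norms of its members.

For $\alpha\in(0,\pi/2]^d$, let $\Omega=\mathrm{diag}(\cot\alpha)$, and let $M$ denote multiplication by the chirp $e^{jt^{\mathrm T}\Omega t/2}$. The fractional convolution is

$$f*_\alpha g\triangleq M^{-1}\big((Mf)*g\big).\tag{1}$$

The *conventional angle* is $\alpha=(\pi/2,\dots,\pi/2)$, at which $\Omega=0$ and $M$ is the identity.

### B. Fractional Wavelet Scattering Networks

A *Parseval bank* consists of a filter $\phi_J$ and countably many filters $\psi_\lambda$, $\lambda\in\Lambda$, all in $L^2(\mathbb R^d)$, such that

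$$|\hat\phi_J|^2+\sum_{\lambda\in\Lambda}|\hat\psi_\lambda|^2=1\quad\text{a.e.}\tag{2}$$

By Plancherel's theorem, every square-integrable function or family $v$ then satisfies

$$\|v\|^2=\|v*\phi_J\|^2+\sum_{\lambda\in\Lambda}\|v*\psi_\lambda\|^2.\tag{3}$$

In [3], the bank is generated by a scaling function $\phi$, a wavelet $\psi$, and a finite group $\mathbb G$ of orthogonal matrices:

$$\hat\phi_J(\xi)=\overline{\hat\phi(2^J\xi)},\qquad \hat\psi_\lambda(\xi)=\overline{\hat\psi(2^pr^{-1}\xi)},\tag{4}$$

where $\lambda=2^pr$ with integer $p\le J$ and $r\in\mathbb G$. Condition (2) is the standing assumption [3, (19)].

We consider two propagation operators,

$$U^\alpha[\lambda]f\triangleq|f*_\alpha\psi_\lambda|,\qquad \tilde U^\alpha[\lambda]f\triangleq M^{-1}|f*_\alpha\psi_\lambda|.\tag{5}$$

The first defines the FrScatNet of [3], which we call the *plain* network. The second defines the *rechirped* network. They coincide at the conventional angle. Conjugating an operation by the chirp is a standard device; it is applied to pooling in [10], for example.

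Let $L^{(m)}=\Lambda^m$ be the set of paths of length $m$, and let $\mathbb L=\bigcup_{m\ge0}L^{(m)}$. For a path $l=(\lambda_1,\dots,\lambda_m)$, put

$$U^\alpha[l]=U^\alpha[\lambda_m]\cdots U^\alpha[\lambda_1],\qquad S^\alpha[l]f=(U^\alpha[l]f)*_\alpha\phi_J,$$

with $U^\alpha[\emptyset]f=f$. A set of paths in brackets denotes the corresponding family. The operators $\tilde U^\alpha[l]$ and $\tilde S^\alpha[l]$ are defined in the same way. Since $M$ and the modulus preserve norms, iterating (3) gives

$$\|f\|^2=\sum_{n<m}\|S^\alpha[L^{(n)}]f\|^2+\|U^\alpha[L^{(m)}]f\|^2,\tag{6}$$

and the same identity holds for the rechirped network.

### C. The Admissibility Condition

*Definition 1:* The wavelet $\psi$ is *admissible* if there are $\gamma\in\mathbb R^d$ and a non-negative $\theta\in L^1\cap L^2$, with $\hat\theta(0)=1$ and $|\hat\theta|\le|\hat\phi|$, such that

$$c\triangleq\inf_{1\le|\xi|\le2}\ \sum_{p\in\mathbb Z}\sum_{r\in\mathbb G}|\hat\psi(2^pr^{-1}\xi)|^2H(2^pr^{-1}\xi-\gamma)>0,\tag{7}$$

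where

$$H(z)\triangleq|\hat\theta(z)|^2-\sum_{b\ge1}b\big(1-|\hat\theta(2^{-b}z)|^2\big).\tag{8}$$

*Remark 1:* This is the condition of [1, Theorem 2.6]. In [3, Definition 2], it is written in terms of $\Theta=(2\pi)^{-d/2}\hat\theta$, but the constant $1$ in the series is not rescaled. Since $|\Theta|^2\le(2\pi)^{-d}$, the printed series $\sum_b b(1-|\Theta|^2)$ diverges everywhere, and no wavelet qualifies. Read literally, [3, Theorem 2] is therefore vacuous. We use Definition 1 throughout.

## III. Energy Conservation

### A. The Theorem and Its Proof

*Theorem 1:* Consider a Parseval bank, and suppose that some nonzero, non-negative $\eta\in L^1(\mathbb R^d)$ satisfies $|\hat\eta|\le|\hat\phi_J|$ a.e. Then, for every $\alpha\in(0,\pi/2]^d$ and every $f\in L^2(\mathbb R^d)$,

$$\lim_{m\to\infty}\|\tilde U^\alpha[L^{(m)}]f\|^2=0,\qquad\|\tilde S^\alpha[\mathbb L]f\|^2=\|f\|^2.\tag{9}$$

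In particular, both conclusions hold for the plain network at the conventional angle.

*Proof:* Let $u_m=M\tilde U^\alpha[L^{(m)}]f$, so that $u_0=Mf$ and $u_{m+1}=(|u_m*\psi_\lambda|)_{\lambda\in\Lambda}$. The energy output at order $m$ is $s_m=\|u_m*\phi_J\|^2$. By (6), $\sum_m s_m\le\|f\|^2$, and it suffices to prove the reverse inequality.

Fix a point $t_0$ in the essential support of $\eta$ and a ball $B$ centered at $t_0$. Let $h=C\eta\mathbf 1_B$, with $C$ chosen so that $\int h=1$. Apply (3) to $u_m*h$. Since $\|v*h\|\le\|v\|$ and $|v*h|\le|v|*h$, we get

$$\begin{aligned}\|u_m*h\|^2&=\|(u_m*\phi_J)*h\|^2+\sum_\lambda\|(u_m*\psi_\lambda)*h\|^2\\&\le s_m+\|u_{m+1}*h\|^2.\end{aligned}\tag{10}$$

For $m\ge1$ we have $u_m\ge0$. Hence $0\le h\le C\eta$ and $|\hat\eta|\le|\hat\phi_J|$ give

$$\|u_m*h\|^2\le C^2\|u_m*\eta\|^2\le C^2s_m\longrightarrow0.\tag{11}$$

Summing (10) over $m$ therefore yields $\|u_0*h\|^2\le\sum_m s_m$. As $B$ shrinks to $t_0$, the function $u_0*h$ tends to $u_0(\cdot-t_0)$ in $L^2$, so $\|f\|^2\le\sum_m s_m$. ■

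*Corollary 1:* The conclusions of Theorem 1 hold for a Parseval bank in each of the following cases:

1. The bank is generated by an admissible wavelet.
2. The filter $\phi_J$ is integrable and $\hat\phi_J(0)\ne0$.

*Proof:* In the first case, take $\eta(t)=2^{-dJ}\theta(2^{-J}t)$. In the second, $|\hat\phi_J|$ is bounded away from zero on some cube $[-2\delta,2\delta]^d$. Take for $\eta$ a small multiple of the Fejér kernel $\prod_i(\sin(\delta t_i)/t_i)^2$, whose Fourier transform is bounded and supported in that cube. ■

### B. Relation to Earlier Proofs

*Remark 2:* Inequality (7) is never used. The proof also dispenses with the log-frequency averages, the recursion between scales, and the approximation by regular signals in [3, Appendix C].

*Remark 3:* At the conventional angle, the second case of Corollary 1 is Getter's theorem [8, Theorem 1.4], so only the proof is new. His argument has four steps:

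1. Bound a weighted integral of the autocorrelations by the output energy.
2. Show, from covariance and non-expansivity, that translation errors decrease with depth.
3. Express the layer energy through the autocorrelations and the translation errors.
4. Average this identity over small translations.

Here (11) replaces the first step, and (10) replaces the other three. No autocorrelation is formed, the non-expansivity of the network is not needed, and continuity of translation is applied only to the input.

*Remark 4:* The ingredients have earlier sources. The inequality $|v*h|\le|v|*h$ is the unmodulated case of [1, Lemma 2.7]. Waldspurger [4] follows smoothed energies through the layers, using Gaussians whose widths change with depth and modulations adapted to the wavelets. Non-negative kernels dominated in frequency by the low-pass filter occur in [1], [5], [8], and the Fejér kernel plays the same role in Wiener's inequality for positive definite functions (see [11]). The idea of combining such a kernel with $s_m\to0$ is in [8]. What we add is that one fixed truncation of $\eta$ serves in both (10) and (11).

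## IV. Failure of Energy Conservation for the Plain Network

The proof in [3] relies on its Lemma 2, which claims in particular that $\big||f|*_\alpha h\big|\ge|f*_\alpha h|$ for $h\ge0$. This is false whenever $\Omega\ne0$. Indeed, if $v$ and $h$ are Gaussians and $f=M^{-1}v$, then at every point

$$\big||f|*_\alpha h\big|=|(Mv)*h|<v*h=|f*_\alpha h|.$$

The lemma becomes true when $|f|$ is replaced by $M^{-1}|f|$, which is the reason for the second operator in (5). We now show that, for the plain network, the theorem itself fails.

*Lemma 1:* Let $d\in\{1,2\}$. There are a finite group $\mathbb G$, equal to $\{\pm1\}$ if $d=1$ and a rotation group if $d=2$, and non-negative functions $w,\hat\phi\in C_c^\infty(\mathbb R^d)$ with

$$\operatorname{supp}\hat\phi\subset\{|\xi|\le4\},\qquad\operatorname{supp}w\subset\{1\le|\xi|\le8,\ \xi_1\ge\tfrac12\},\tag{12}$$

such that every $\psi$ with $|\hat\psi|=w$ is admissible and generates, with $\phi$, a Parseval bank for each $J\in\mathbb Z$.

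*Proof:* See Appendix A. ■

*Theorem 2:* Let $d\in\{1,2\}$, take $\mathbb G,\phi,w$ from Lemma 1, and define the admissible Schwartz wavelet $\psi$ by $\hat\psi(\xi)=e^{j\xi_1}w(\xi)$. Let $\alpha\in(0,\pi/2]^d$ be any angle other than the conventional one, and let $J\in\mathbb Z$ and $\varepsilon>0$. Then some translate $f$ of a unit-norm Gaussian satisfies

$$\inf_m\|U^\alpha[L^{(m)}]f\|^2\ge1-\varepsilon,\qquad\|S^\alpha[\mathbb L]f\|^2\le\varepsilon.\tag{13}$$

*Proof:* See Appendix B. ■

*Remark 5:* The mechanism is as follows. A smooth bump at position $x$ acquires the frequency $\Omega x$ from the chirp at every layer, so it misses the low-pass filter when $|\Omega x|$ is large. The linear phase of $\hat\psi$ moves the bump outward at each step, fast enough for the total loss to remain small. Such a phase is allowed in [3], whose conditions (19), (21), (22), and (45) involve $\psi$ only through $|\hat\psi|$. We do not decide whether the plain network conserves energy under the additional assumption, made in [1], that $\hat\psi$ is real.

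## V. Conclusion

Applying the Parseval identity to smoothed layers proves energy conservation in a few lines. The proof covers the FrScatNet at the conventional angle and the rechirped network at all angles in $(0,\pi/2]^d$. Of the admissibility condition, it uses only the non-negative kernel. For $d=1,2$, Theorems 1 and 2 show that the plain network conserves energy for all admissible wavelets exactly when the angle is the conventional one.

## Appendix A: Proof of Lemma 1

*1) The kernel:* Let

$$\beta(y)=\tfrac2{27}\Big[(3-|y|)_+^3-4\big(\tfrac32-|y|\big)_+^3\Big].$$

This cubic B-spline is the fourfold convolution of $\mathbf 1_{[-3/4,3/4]}$, normalized so that $\beta(0)=1$. It is thus the Fourier transform of the probability density proportional to $(\sin(3t/4)/t)^4$. For $|y|\le\frac32$, it equals $1-\frac23y^2+\frac29|y|^3$. Since $0\le\beta\le1$, it follows that

$$1-\beta(y)^2\le2(1-\beta(y))\le\tfrac43y^2,\qquad y\in\mathbb R.\tag{A.1}$$

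For $1\le y\le3$, the bound $\beta(y)\le\frac2{27}(3-y)^3$ gives

$$3y(y-1)\beta(y)^2\le\tfrac4{243}\,\big[y(3-y)\big]\,\big[(y-1)(3-y)^5\big].$$

The two brackets are at most $\frac94$ and $\frac13(\frac53)^5$ on $[1,2]$, and at most $2$ and $1$ on $[2,3]$. Therefore

$$3y(y-1)\beta(y)^2<\tfrac16\ \text{ on }[1,2],\qquad 3y(y-1)\beta(y)^2<\tfrac1{30}\ \text{ on }[2,4].\tag{A.2}$$

*2) The radial profiles:* Let $\nu_0$ be the nondecreasing function equal to $0$ on $(-\infty,1)$ and to $\arccos\beta$ on $[1,\infty)$. Fix a smooth $\nu_1$ that vanishes on $(-\infty,1]$, increases strictly on $[1,4]$, equals $\pi/2$ on $[4,\infty)$, and satisfies $\nu_1(3)<\nu_0(1)$. For $0<\tau<1$, let $\rho_\tau$ be a smooth probability density supported in $[0,\tau]$, and put

$$\nu=(1-\tau)\,\nu_0*\rho_\tau+\tau\nu_1,\qquad\mu=\cos\nu,\qquad\Gamma(y)=3y(y-1)\mu(y)^2.$$

Then $\mu$ is smooth, equals $1$ on $[0,1]$, decreases strictly on $[1,4]$, and vanishes on $[4,\infty)$. Since $\nu<\nu_0$ on $[1,3]$, we have $\mu>\beta$ on $(0,3]$.

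As $\tau\to0$, $\mu$ tends to $\beta$ uniformly on compact subsets of $(1,4]$. Because of the factor $y-1$, $\Gamma$ converges uniformly on all of $[1,4]$. By (A.2), we can fix $\tau$ so that

$$\Gamma\le\tfrac15\ \text{ on }[1,2],\qquad\Gamma\le\tfrac1{20}\ \text{ on }[2,4].\tag{A.3}$$

Define $w_0(y)=\big(\mu(y/2)^2-\mu(y)^2\big)^{1/2}$. This function equals $\sin\nu(y)$ for $y\le2$, equals $\mu(y/2)$ for $y\ge4$, and is positive on $(1,8)$. Hence it is smooth, with support $[1,8]$. Telescoping gives

$$\mu(2^Jy)^2+\sum_{p\le J}w_0(2^py)^2=1,\qquad y\ge0.\tag{A.4}$$

For $y\in[1,2]$, the weights $w_0(2^py)^2$ vanish unless $p=0,1,2$. These three weights are $1-\mu(y)^2$, $\mu(y)^2-\mu(2y)^2$, and $\mu(2y)^2$, and they sum to one. Using $(2z-\frac32)^2-(z-\frac32)^2=3z(z-1)$ and (A.3), we obtain

$$\sum_pw_0(2^py)^2\big(2^py-\tfrac32\big)^2=\big(y-\tfrac32\big)^2+\Gamma(y)+\Gamma(2y)\le\tfrac14+\tfrac15+\tfrac1{20}=\tfrac12.\tag{A.5}$$

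*3) Dimension one:* Take $w=w_0$, $\hat\phi(\xi)=\mu(|\xi|)$, $\hat\theta=\beta$, and $\gamma=\frac32$. Then (2), (12), and $|\hat\theta|\le\hat\phi$ hold. Since $\sum_{b\ge1}b4^{-b}=\frac49$, (A.1) gives $H(z)\ge1-\frac{52}{27}z^2$. By (A.5), $c\ge1-\frac{26}{27}>0$.

*4) Dimension two:* Take $\hat\phi(\xi)=\mu(|\xi|)$, $\hat\theta(\xi)=\beta(\xi_1)\beta(\xi_2/\delta)$, and $\gamma=(\frac32,0)$. On the support of $\hat\theta$, we have $|\xi_1|\le3$ and $|\xi|\le|\xi_1|+3\delta$. Moreover, $\mu=1$ on $[0,1]$, and $\mu-\beta$ has a positive minimum on $[\frac12,3]$. By uniform continuity of $\mu$, we can fix $\delta>0$ so small that $|\hat\theta|\le\hat\phi$.

Let $\mathbb G$ consist of the rotations by multiples of $2\pi/K$, where $K\ge6$. Choose a smooth $\chi\ge0$ on the circle, supported in $[-2\pi/K,2\pi/K]$, such that the squares of its $K$ rotates sum to one. Put $w(\xi)=w_0(|\xi|)\chi(\arg\xi)$. Then (2) and (12) hold, and (A.1) gives

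$$H(z)\ge1-\tfrac{52}{27}\big(z_1^2+z_2^2/\delta^2\big).$$

Uniformly on the support of $w$, with $\delta$ fixed,

$$\big(\xi_1-\tfrac32\big)^2+\xi_2^2/\delta^2=\big(|\xi|-\tfrac32\big)^2+O(K^{-2}).$$

Thus (A.5) yields $c\ge\frac1{27}-O(K^{-2})$, which is positive for large $K$. ■

## Appendix B: Proof of Theorem 2

For a bounded function $\sigma$, define the operator $P_\sigma$ by $\widehat{MP_\sigma u}=\sigma\,\widehat{Mu}$. For $\lambda=2^pr$, put $w_\lambda(\xi)=w(2^pr^{-1}\xi)$ and $a_\lambda=2^pre_1$, where $e_1$ is the first coordinate vector. By (4), $\hat\psi_\lambda(\xi)=e^{-ja_\lambda^{\mathrm T}\xi}w_\lambda(\xi)$, so

$$U^\alpha[\lambda]u=|P_{w_\lambda}u|(\cdot-a_\lambda).$$

We measure the concentration of $u$ around a point $x$ by

$$Q_x(u)\triangleq\|\nabla u\|^2+\|\Omega(t-x)u\|^2.$$

Below, $C_1,C_2,c_1$ are positive constants that depend only on $\Omega,\mathbb G,\phi,w$.

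*1) Three properties of $Q_x$:* First, for $v\in H^1(\mathbb R^d)$, one has $|v|\in H^1(\mathbb R^d)$ and $|\nabla|v||\le|\nabla v|$ a.e. [12, Theorem 6.17]. Hence

$$Q_{x+a_\lambda}(U^\alpha[\lambda]u)\le Q_x(P_{w_\lambda}u).\tag{B.1}$$

Second, under the map $v\mapsto\widehat{Mv}$, the operator $-j\nabla+\Omega(t-x)$ becomes multiplication by $\xi-\Omega x$. Consequently, if $\widehat{Mv}$ vanishes on the ball of radius $\rho$ about $\Omega x$, then

$$\rho^2\|v\|^2\le\|(-j\nabla+\Omega(t-x))v\|^2\le2Q_x(v).\tag{B.2}$$

Third, let $(\sigma_i)$ be a locally finite family of real functions in $C_c^\infty$, with $\sum_i\sigma_i^2=1$ and $\sum_i|\Omega\nabla\sigma_i|^2\le N$. If $Q_x(u)<\infty$, then

$$\sum_iQ_x(P_{\sigma_i}u)\le Q_x(u)+2N\|u\|^2.\tag{B.3}$$

This is a version of the IMS localization formula [13, Sec. 3.1], and we include its proof. Under the map $u\mapsto F=\widehat{Mu}$, the operators $-j\partial_k$ and $\Omega_{kk}(t_k-x_k)$ become $\xi_k-j\Omega_{kk}\partial_k$ and $\Omega_{kk}(j\partial_k-x_k)$. If $D$ is either of these, then $D(\sigma_iF)=\sigma_iDF\mp j\Omega_{kk}(\partial_k\sigma_i)F$. Since $\sum_i\sigma_i\partial_k\sigma_i=0$, the cross terms cancel, and

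$$\sum_i|D(\sigma_iF)|^2=|DF|^2+\Omega_{kk}^2|F|^2\sum_i(\partial_k\sigma_i)^2.$$

Integrating and summing over the $2d$ operators gives (B.3).

*2) One layer:* Suppose that $R\triangleq|\Omega x|\ge2^{4-J}$. Choose the integer $J'$ with $R/16<2^{-J'}\le R/8$, so that $J'<J$. Let $(\sigma_i)$ consist of $\hat\phi(2^{J'}\cdot)$ and all $w_\lambda$ with $p\le J'$. By Lemma 1, this family is locally finite and $\sum_i\sigma_i^2=1$. The chain rule and $\sum_{p\le J'}4^p=O(R^{-2})$ show that (B.3) holds with $2N=C_1R^{-2}$.

Call an index $\lambda$ with $p\le J'$ *good for $x$* if the support of $w_\lambda$ meets the ball $\{|\xi-\Omega x|\le R/33\}$. Let $\xi$ be a point of this intersection. By (12), $a_\lambda^{\mathrm T}\xi\ge\frac12$ and $|a_\lambda|=2^p\le8/|\xi|\le33/(4R)$. Hence $a_\lambda^{\mathrm T}\Omega x\ge\frac14$. Since $\Omega$ is positive semidefinite,

$$(x+a_\lambda)^{\mathrm T}\Omega(x+a_\lambda)\ge x^{\mathrm T}\Omega x+\tfrac12.\tag{B.4}$$

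All other members of $(\sigma_i)$ vanish on that ball. This includes $\hat\phi(2^{J'}\cdot)$, which is supported in $|\xi|\le R/2$. The sum of $\|P_{\sigma_i}u\|^2$ over these other members is

$$\ell\triangleq\|u\|^2-\sum_{\lambda\text{ good}}\|U^\alpha[\lambda]u\|^2\ge0.$$

In (B.3), apply (B.1) to the good members and (B.2) to the others. This gives

$$\sum_{\lambda\text{ good}}Q_{x+a_\lambda}(U^\alpha[\lambda]u)+\frac{R^2}{2\cdot33^2}\,\ell\le Q_x(u)+\frac{C_1}{R^2}\|u\|^2.\tag{B.5}$$

*3) Iteration:* Let $\kappa$ be the smallest positive diagonal entry of $\Omega$, so that $|\Omega x|^2\ge\kappa\,x^{\mathrm T}\Omega x$. Let $f_0$ be a unit-norm Gaussian, and let $f=f_0(\cdot-x_0)$. Since $\Omega\neq0$, we can make $T\triangleq x_0^{\mathrm T}\Omega x_0$ arbitrarily large. We assume that $\kappa T\ge4^{4-J}$.

Assign to each path $l=(\lambda_1,\dots,\lambda_m)$ the center $x_l=x_0+a_{\lambda_1}+\dots+a_{\lambda_m}$. Call the path good if each of its indices is good for the preceding center. By (B.4) and induction, a good path of length $m$ satisfies

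$$|\Omega x_l|^2\ge\kappa\,x_l^{\mathrm T}\Omega x_l\ge\kappa T_m,\qquad T_m\triangleq T+m/2.$$

Thus (B.5) applies at every good path.

Let $g_m$ and $q_m$ be the sums of $\|U^\alpha[l]f\|^2$ and $Q_{x_l}(U^\alpha[l]f)$, respectively, over the good paths of length $m$. Then $g_0=1$ and $g_m\le1$, and $q_0=Q_0(f_0)$ does not depend on $T$. Summing (B.5) over these paths yields

$$q_{m+1}+c_1T_m(g_m-g_{m+1})\le q_m+\frac{C_2}{T_m}.$$

In particular, every $q_m$ is finite. Divide by $T_m$, use $q_{m+1}/T_{m+1}\le q_{m+1}/T_m$, and telescope. For every $m$, we obtain

$$c_1(1-g_m)\le\frac{q_0}{T}+C_2\sum_{n\ge0}\frac1{(T+n/2)^2}.$$

The right side tends to zero as $T\to\infty$. For large $T$, we therefore have $\|U^\alpha[L^{(m)}]f\|^2\ge g_m\ge1-\varepsilon$ for all $m$. The second inequality in (13) follows from (6). ■
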